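# The Price of Tightening in Lifting by Reparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting by reparametrization replaces a symmetric Markov random field (MRF) by an ordinary MRF that has the same MAP-LP optimum and is at most twice as large as the lifted model. MAP solvers, however, often go beyond that LP: they add cycle constraints or larger clusters, or they branch. We ask what then becomes of the factor two. If the lifted graph has cycle rank $r$, the worst-case overhead needed to keep such a solver's bound valid is exactly $2^r$ for Ising models, and $2^{2^{\Theta(r)}}$ for three or more labels. Next, every lifted Ising LP of size $d$ with triangle constraints is the exact MAP problem of an ordinary model with $2^{2^{O(d)}}$ variables, and this is optimal. Finally, suppose that all triplets are constrained and that the two models must have identical lifted LPs, as in the original definition of LP-equivalence. Then no computable function bounds the overhead.

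## 1 INTRODUCTION

Relational languages produce large graphical models with repeated structure, and lifted inference exploits this by grouping variables and factors that behave alike. The grouped object is usually not a graphical model, so standard solvers do not apply to it. Mladenov, Globerson and Kersting [10] removed this obstacle for the local LP relaxation of MAP inference. From the lifted graph alone they construct an ordinary graph of at most twice its size. They then share out the weight of each class among its representatives.

The local relaxation is often only the first stage of a solver [15], and the later stages can go wrong on the small model. Consider maximum cut on a hexagon, with opposite nodes grouped together. The small model is a triangle. The local LP cuts all edges in both graphs, which is correct for the hexagon. Once the solver adds the triangle's cycle constraint, it claims that only two thirds of the weight can be cut.

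This suggests a question: *how large must an ordinary MRF be in order to stand in for a lifted model under a tighter relaxation?*

Tighter relaxations have been lifted before [3, 9, 1], with LPs rather than ordinary MRFs as the output. Reparametrization has been extended to concave free energies [11]. It is also known that each rational point of the local polytope comes from a finite graph cover, and that a double cover suffices to attain the optimum of a fixed binary pairwise model [16, 14]. These cover results treat one point or objective at a time, whereas the graph of [10] serves all parameters at once. To our knowledge, the size of such a graph beyond the local relaxation has not been studied.

We give three answers, for three increasingly strict requirements.

**(1)** If the solver's bound need only remain valid and be as good as the local one, the overhead is $2^r$ for two labels and doubly exponential in $r$ for more. This holds for every lifted graph of cycle rank $r\ge2$ (Thm. 2).

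**(2)** If lifted triangle constraints must be reproduced too, doubly exponential size suffices. It is necessary even for Ising models, once the solver uses clusters of four variables (Thm. 9).

**(3)** If the lifted LPs over all triplets must be identical, there is no computable bound (Thm. 11).

The closest precedent for (3) is Grohe's theorem that the smallest finite model of a complete three-variable theory has no computable bound in terms of its number of types [4]. Those types ignore counts, so few types do not imply a small lifted LP. We need structures that are regular with counting, and whose size is nevertheless forced by the lifted polytope alone.

After recalling the background, we treat (1) in Section 3, and (2) and (3) in Section 4.

## 2 BACKGROUND

**MAP Inference and Its Relaxations.** A pairwise MRF $I=(G,\theta)$ has a simple graph $G$ and labels $0,\dots,q-1$, where $q\geq2$ is fixed. MAP inference maximizes $\theta\cdot\mu$ over the marginal polytope $M(G)$. Its points are the node and edge marginals $\mu=(\mu_u,\mu_{uv})$ of distributions on labelings.

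The local polytope $L(G)$ asks only that node and edge distributions agree. The cycle relaxation $C(G)$ also requires the restriction of $\mu$ to each cycle to come from a distribution on that cycle. The relaxation $L_k(G)$ requires $\mu$ to extend to consistent distributions on all sets of at most $k$ nodes. Triangulating a cycle shows $L_3\subseteq C$, so
$$M\subseteq L_4\subseteq L_3\subseteq C\subseteq L .$$
A *tightening* $R$ assigns to every graph $H$ a compact convex set with $M(H)\subseteq R(H)\subseteq C(H)$. Exact solvers correspond to $R=M$. We write $R(I)$ for the optimum of $I$ over $R(G)$, and likewise $M(I)$ and $L(I)$.

**Quotients and Lifted LPs.** We write the factor quotient of [10] as a multigraph $\Gamma$. Its vertices $P$ are the variable classes, and its edges $Q$ are the classes of pairwise factors. Factors inside a variable class give a loop. Non-loop edges have a fixed orientation, and tables on loops are taken to be symmetric, as they are in Ising models.

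A simple graph *lies over* $\Gamma$ if its nodes and edges are mapped onto those of $\Gamma$, compatibly with endpoints. It does so *equitably* if the number of $Q$-edges at a node depends only on the node's class. The map $W$ averages marginals over each class, symmetrizing on loops. The map $B$ copies the value of a class to its members.

The lifted local polytope $L(\Gamma)$ consists of distributions $y_P$ and couplings $y_Q$ of the distributions at the ends of $Q$, symmetric on loops. If $G$ lies equitably over $\Gamma$, then
$$WL(G)=L(\Gamma),\qquad BL(\Gamma)\subseteq L(G).$$
Class-constant parameters give an objective of the form $c\cdot W\mu$. We denote this MRF by $I_c$.

More generally, an equitable partition (EP) of an LP partitions its rows and its columns so that each block of the matrix has constant row sums and constant column sums. The objective and the right-hand side must be constant on classes. The lifted LP has one variable per column class and one constraint per row class. Copying sends its feasible points to feasible points of the original LP, and averaging does the converse ([5]; [10, Thm. 3]).

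## 3 SAFE REPARAMETRIZATION

We first say what is required of the small model. We then construct one, and show that it cannot be much smaller.

**Safe models.** To make the lower bounds general, we allow the weights to be shared out in arbitrary proportions over an arbitrary graph.

**Definition 1.** *A reparametrization of $\Gamma$ is a simple graph $H$ with a probability distribution $w_P$ on nodes for each $P$, and a distribution $w_Q$ on ordered adjacent pairs for each $Q$, symmetric if $Q$ is a loop. Put*
$$(W\mu)_P=\sum_u w_P(u)\mu_u,\qquad (W\mu)_Q=\sum_{u,v}w_Q(u,v)\mu_{uv},$$
*and let $J_c$ be the MRF on $H$ with objective $c\cdot W\mu$. The reparametrization is **$R$-safe** for a graph $G$ lying equitably over $\Gamma$ if*
$$M(I_c)\le R(J_c)\le L(I_c)\quad\text{for all }c.$$

The weights of [10] are the case of uniform distributions on classes. Any reparametrization with $R(J_c)=R(I_c)$ for all $c$ is safe.

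Let $\Gamma$ be connected, with $p$ vertices, $e$ edges and cycle rank $r=e-p+1$. Let $N_q(\Gamma,R)$ be the least $N$ such that every graph lying equitably over $\Gamma$ has an $R$-safe reparametrization with at most $N$ nodes.

**Theorem 2.** *For every connected $\Gamma$ and every tightening $R$,*
$$N_2(\Gamma,R)=p\,2^r .$$
*For $q\ge3$ and $r\ge2$,*
$$p\,3^{2^{r-2}}\le N_q(\Gamma,R)\le p\,2^{2^{O(r)}},$$
*where the implied constant depends only on $q$. The upper bounds are attained by graphs constructed from $\Gamma$ alone.*

**Constructing safe models.** Call $H$ *tight* if it lies equitably over $\Gamma$ and $WM(H)=L(\Gamma)$. A tight graph has $R(J_c)=L(I_c)$, so it is safe for every $G$ and $R$. The next construction applies the idea behind graph covers [16] to all vertices of a polytope at once.

**Lemma 3.** *Let $K\subseteq L(\Gamma)$ be a rational polytope of the same dimension as $L(\Gamma)$. For each vertex $y$ of $K$, let $D_y$ be a common denominator of its entries. There is a graph $H_K$ over $\Gamma$ such that:*

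- *each variable class has at most $q^{\sum_yD_y}$ nodes;*
- *a group of class-preserving automorphisms is transitive on every class;*
- *$BK\subseteq M(H_K)$.*

*Proof.* A node of class $P$ consists of the name $P$ and, for each vertex $y$, a word of $D_y$ labels with empirical distribution $y_P$. Join two nodes in the end classes of $Q$ by a $Q$-edge if, for every $y$, their words have joint empirical distribution $y_Q$.

Since $K$ has full dimension, any two parallel edge classes differ at some vertex, and every loop has off-diagonal mass at some vertex. Hence the graph is simple. Permuting the positions of the words, independently for each $y$, acts transitively on every class.

Finally, fix $y$, draw a uniform position, and label each node by the letter of its $y$-word at that position. This random labeling has marginals $By$. Convexity gives $BK\subseteq M(H_K)$. □

**Proposition 4 (Soundness).** *There is a tight graph with $p2^r$ nodes if $q=2$, and with at most $p\,2^{2^{O(r)}}$ nodes if $q\ge3$ and $r\ge2$.*

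*Proof.* Let $q=2$. Fix a spanning tree of $\Gamma$ and number the other edges $1,\dots,r$. Take nodes $(P,s)$ with $s\in\{0,1\}^r$. Tree edges preserve $s$, and edge $i$ flips $s_i$. This graph is simple and equitable.

Given $c$, write its objective in terms of the probabilities $y_P(1)$ and $y_Q(1,1)$. Some optimum over $L(\Gamma)$ has, on every edge $Q=PP'$,
$$y_Q(1,1)=\min\{y_P(1),y_{P'}(1)\}\quad\text{or}\quad y_Q(1,1)=\max\{0,y_P(1)+y_{P'}(1)-1\}.$$
Give $Q$ the sign $+$ in the first case and $-$ otherwise.

There are node signs $\sigma(P,s)=\sigma_P\prod_i\eta_i^{s_i}$ whose product along each edge is the sign of its class: choose the $\sigma_P$ along the tree, and then the $\eta_i$. Draw $\xi$ uniformly from $[0,1]$. Give a positive node label 1 when $\xi<y_P(1)$, and a negative node label 1 when $1-\xi<y_P(1)$. The marginals are $By$. Since $c$ was arbitrary, the graph is tight.

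For $q\geq3$ we use three steps.

**Step (A).** Repeatedly delete vertices of degree one from $\Gamma$, and suppress vertices of degree two that have two distinct neighbors. Loops count twice in degrees. In the resulting $\Gamma_0$ we have $\sum(\deg-2)=2r-2$, so at most $2r-2$ vertices have degree at least three. The other vertices lie on edge-disjoint 2-cycles, one on each, so there are at most $r$ of them. Thus $\Gamma_0$ has $O(r)$ vertices and edges.

**Step (B).** The polytope $L(\Gamma_0)$ has $O(r)$ nonnegative coordinates. Its equations have at most $q+1$ nonzero coefficients each, all $\pm1$. A vertex is determined by its support, so there are $2^{O(r)}$ vertices. By Cramer's rule each has a common denominator $2^{O(r)}$. Lemma 3 gives a tight graph over $\Gamma_0$ whose node and edge classes have size at most $2^{2^{O(r)}}$.

**Step (C).** Undo the reductions, by attaching a leaf to every node of a class or by subdividing every edge of a class. Each new class has the size of an old one, and equitability is preserved.

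Tightness is preserved as well. For a subdivided class, glue the two prescribed couplings into a distribution on the three-node path. Realize its marginal on the two ends in the smaller graph. Then label each new node using the conditional distribution given its neighbors. The class averages are as prescribed. Leaves are handled in the same way. □

**Minimality.** The difference between two and three labels comes from the group $S_3$. The next lemma is an instance of a classical phenomenon for non-nilpotent groups [6, 2].

**Lemma 5.** *Consider vectors $t=(t_\beta)$ over $\mathbb F_3$, indexed by $\beta\in\{\pm1\}^m$. The $m+2$ involutions*
$$t_\beta\mapsto -t_\beta,\qquad t_\beta\mapsto-1-t_\beta,\qquad t_\beta\mapsto\beta_it_\beta\quad(1\le i\le m)\tag{1}$$
*generate a group that is transitive on all $3^{2^m}$ vectors.*

*Proof.* The first two maps compose to translation by 1. Conjugating by the maps with $i\in S$ gives translation by $\prod_{i\in S}\beta_i$. These monomials span all functions $\{\pm1\}^m\to\mathbb F_3$. □

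**Proposition 6 (Minimality).** *An $R$-safe reparametrization for a tight graph has at least $p2^r$ nodes. If $q\ge3$ and $r\ge2$, it has at least $p\,3^{2^{r-2}}$ nodes.*

*Proof.* Tightness makes both inequalities of Def. 1 equalities. Compact convex sets are determined by their linear optima, so $WR(H)=L(\Gamma)$.

Let $V_P$ be the support of $w_P$. Applying $W$ to labelings with a single nonzero label shows that, for $Q=PP'$, the marginals of $w_Q$ are $w_P$ and $w_{P'}$. Thus the support of $w_Q$ joins every node of $V_P$ to $V_{P'}$, and conversely. The sets $V_P$ are disjoint, as one sees from a preimage of the point that gives label 1 to $P$ and label 0 to the other classes.

Now assign to each $Q$ an involution $\pi_Q$ of a fixed set $\Lambda$ of labels. We claim that there is a labeling $f_\pi:\bigcup_PV_P\to\Lambda$ with
$$f_\pi(v)=\pi_Q(f_\pi(u))\quad\text{whenever }w_Q(u,v)>0.\tag{2}$$
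Let $y_P$ be uniform on $\Lambda$, and let $y_Q$ be uniform on the graph of $\pi_Q$. This point of $L(\Gamma)$ has a preimage $\mu\in C(H)$. If $w_Q(u,v)>0$, then $\mu_{uv}$ is supported on the graph of $\pi_Q$. It therefore defines a bijection between the supports of $\mu_u$ and $\mu_v$.

Around any cycle of such edges these bijections compose to the identity, because the cycle has a joint distribution. So we may choose a supported label at one node of each component and propagate it. This proves (2).

Take a family of assignments $\pi$ that are the identity on the spanning tree, and put $\varphi(u)=(f_\pi(u))_\pi$. By (2), the set $\Phi=\varphi(V_P)$ is the same for all $P$. It is closed under the coordinatewise action of each non-tree edge. Also, $H$ has at least $p|\Phi|$ nodes.

For $\Lambda=\{0,1\}$, use the $r$ assignments that swap the labels on exactly one non-tree edge. Then $\Phi=\{0,1\}^r$. For $\Lambda=\mathbb F_3$, use one assignment for each $\beta\in\{\pm1\}^{r-2}$, placing the maps (1) on the non-tree edges. Lemma 5 gives $|\Phi|=3^{2^{r-2}}$. □

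Props. 4 and 6 together prove Thm. 2.

## 4 REPARAMETRIZING TIGHTENED LPs

A safe model built from $\Gamma$ alone cannot improve on the local bound, since the ground graph might be tight. To improve on it, we must supply further lifted constraints.

From now on $q=2$. As in [10], we use the scalar coordinates $\mu_u=\Pr(x_u=1)$ and $\mu_{uv}=\Pr(x_u=x_v=1)$, and $W$ averages these uniformly over classes. The pair and triangle inequalities [12] are
$$-\mu_{uv}\le0,\qquad \mu_{uv}-\mu_u\le0,\qquad \mu_u+\mu_v-\mu_{uv}\le1,\tag{3}$$
$$\mu_{uv}+\mu_{uw}-\mu_{vw}-\mu_u\le0,\qquad \mu_u+\mu_v+\mu_w-\mu_{uv}-\mu_{uw}-\mu_{vw}\le1.\tag{4}$$

A joint distribution on $u,v,w$ with these marginals is determined by $z=\Pr(1,1,1)$. Its nonnegativity amounts to
$$\max\{0,\ \mu_{uv}+\mu_{uw}-\mu_u,\ \dots\}\le z\le\min\{\mu_{uv},\ \dots,\ 1-\mu_u-\mu_v-\mu_w+\mu_{uv}+\mu_{uw}+\mu_{vw}\},\tag{5}$$
where the dots denote the symmetric terms. This interval is nonempty exactly when (3) and (4) hold.

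**Realizing lifted triangle constraints.** A *triangle type* is a closed walk of length three in $\Gamma$. For a list $\mathcal T$ of types, let $K(\Gamma,\mathcal T)$ be the part of $L(\Gamma)$ satisfying (4) on the classes of each type. Its *size* $d$ is the total number of vertices, edges and types.

**Definition 7.** *A graph $H$ over $\Gamma$ **realizes** a polytope $K\subseteq L(\Gamma)$ under $R$ if $BK\subseteq R(H)$ and $WR(H)\subseteq K$.*

Two graphs that realize the same $K$ have the same optimum for every $c$. They exchange optimal solutions by averaging and copying, as in [10, Thm. 6].

**Lemma 8.** *Suppose $H$ realizes $K(\Gamma,\mathcal T)$ under a tightening.*

**(a)** *If $Q$ joins distinct classes $P,P'$, every node of $P$ lies on at least $|Q|/|P|$ edges of $Q$.*

**(b)** *If a type in $\mathcal T$ has three distinct variable classes, every edge in one of its edge classes lies in a triangle of that type.*

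*Proof.* (a) Give label 1 exactly to a node $u\in P$ and to all of $P'$. The inequality $y_P+y_{P'}-y_Q\le1$ gives the claim.

(b) Let the type have edges $Q=PP'$, $Q'=PP''$ and $Q''=P'P''$. Let $uv$ be a $Q$-edge with $u\in P$. Give label 1 exactly to $u$, $v$ and the $Q'$-neighbors of $u$. By (a), $y_{Q'}\ge y_P$. By (4), $y_{Q''}\ge y_Q>0$. So a $Q''$-edge joins $v$ to a $Q'$-neighbor of $u$. □

**Theorem 9.**

**(a)** *Every $K(\Gamma,\mathcal T)$ of size $d$ is realized, under all tightenings at once, by a graph with at most $2^{2^{O(d)}}$ nodes whose classes are orbits of a group of automorphisms.*

**(b)** *For every $m\geq1$ there is such a polytope of size $6m+15$ for which every realization under a tightening $R\subseteq L_4$ has at least $3^{2^{m-1}}$ nodes.*

*Proof.* (a) The point $y_P=1/2$, $y_Q=1/4$ is interior to $K$. There are $O(d)$ inequalities, each with integer coefficients of total absolute value at most 6. Hence $K$ has $2^{O(d)}$ vertices, each with a common denominator $2^{O(d)}$. Lemma 3 gives a graph $H_K$ of the stated size with $BK\subseteq M(H_K)$.

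Each listed type occurs as a triangle of $H_K$. Indeed, at each vertex $y$ the endpoints of (5) are multiples of $1/D_y$, so three words with the required joint statistics exist. Averaging (3) and (4) over the images of an edge or triangle under the group gives $WC(H_K)\subseteq K$.

(b) Start with an edge $Q_0=P_1P_2$. A *left switch* adds:

- a new vertex $P'$ and an edge $Q=P'P_2$;
- two parallel edges $Q',Q''$ between $P_1$ and $P'$;
- the types $(Q_0,Q,Q')$ and $(Q_0,Q,Q'')$.

A *right switch* is the same with $P_1$ and $P_2$ exchanged. Add one left switch, one right switch, and further left switches numbered $1,\dots,m$. The size is $3+6(m+2)$.

For $\beta\in\{\pm1\}^m$, declare the first two switches *on*, and switch $i$ on exactly when $\beta_i=-1$. Define $y^\beta$ to be $1/3$ on all variable classes and on each $Q''$, and 0 on $Q_0$ and on each $Q$. On $Q'$ it is 0 if the switch is on, and $1/3$ otherwise.

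Thus each edge makes two events of probability $1/3$ equal or disjoint. In each triangle type, either the three events partition the space, or two are equal and disjoint from the third. So $y^\beta\in K$.

Let $H$ realize $K$. Given a $Q_0$-edge $(u,v)$ and a left switch, Lemma 8(b) gives a triangle $u,v,w$ of the first type. It then gives a triangle $u',v,w$ of the second type. We have moved to a $Q_0$-edge $(u',v)$. Right switches work symmetrically.

Fix distributions witnessing $By^\beta\in L_4(H)$. Give a disjoint pair $(u,v)$ the *state* 1 if $x_u=1$, state 0 if $x_v=1$, and state $-1$ otherwise. A switch that is off preserves the state. A left switch that is on exchanges $1$ and $-1$, and the right switch exchanges $0$ and $-1$. These are the maps (1).

Start at a fixed $Q_0$-edge $(u_0,v_0)$ and follow a sequence of switches. The edges visited are chosen independently of $\beta$. Let $t$ be the image of the all-ones vector under the corresponding maps. For every $\beta$, the event $x_{u_0}=1$ forces the final edge into state $t_\beta$. This follows one triangle at a time, since the triangle together with $u_0$ has at most four nodes.

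The event $x_{u_0}=1$ has probability $1/3$, so different vectors $t$ require different final edges. By Lemma 5, $H$ has at least $3^{2^m}$ edges, and hence at least $3^{2^{m-1}}$ nodes. □

By (a), the polytope in (b) is the lifted marginal polytope of an actual Ising model.

**LP-equivalence over all triplets.** The *triplet LP* of an Ising model has a variable for every node and every pair of nodes. It imposes (3) on all pairs and (4) on all triples. By (5), its feasible set is $L_3=C$ of the complete graph. We now apply [10, Def. 5] to this LP.

**Definition 10.** *Two Ising models are **triplet-equivalent** if their triplet LPs have EPs with identical lifted LPs.*

For example, a uniform model on any number $n\ge3$ of mutually adjacent variables is equivalent to a rescaled model on three variables. The graph of Thm. 9(a) need not give an equivalent model, since its non-adjacent pairs contribute further LP variables. No computable increase in size can repair this.

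**Theorem 11.** *Let $g:\mathbb N\to\mathbb N$ be computable. For all sufficiently large $d$ there is an Ising model $I$ whose triplet LP has an EP with at most $d$ row and column classes, while every model triplet-equivalent to $I$ has more than $g(d)$ variables.*

We first identify properties that equivalence preserves. We then use them to encode a Diophantine equation, and finally check that the encoding has a small lifted LP.

**Lemma 12.** *The complete graphs on the variables of two triplet-equivalent models lie over a common $\Gamma$ and realize a common $K(\Gamma,\mathcal T)$ under $C$.*

*Proof.* The rows with right-hand side 1 form a union of classes. Over these rows, node columns have positive sum and pair columns have negative sum. So an EP never mixes the two kinds of column, and the lifted LP shows the kind of each class.

Among these rows, those from (3) have sum 2 over the node columns, and those from (4) have sum 3. They too are never mixed. Each pair column meets exactly one such row from (3). Hence the rows belonging to one pair class lie in a single row class, whose lifted constraint names the end classes.

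The lifted LP therefore determines $\Gamma$. Its constraints are instances of (3) and (4) on classes. Copying and averaging preserve feasibility, as recalled in Section 2. □

**What equivalence preserves.** A *sorted graph* $S$ is a finite graph divided into at least three named, nonempty sorts. We call its edges *links*, and allow them only between different sorts. Let $I(S)$ be the Ising model on the complete graph in which $\theta_u$ is the index of the sort of $u$, and $\theta_{uv}$ is $-2$ on links and $-1$ elsewhere.

A relation between two distinct sorts is *definable* if it is obtained from links by Boolean operations, converse, and composition through a third sort. A *rule* is a statement of one of three forms:

1. A given definable relation is empty.
2. Every node of a given sort satisfies a given Boolean combination of properties "has a $\rho$-neighbor".
3. Every two distinct nodes of a given sort satisfy a given Boolean combination of properties "have a common $\rho$-neighbor".

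Here $\rho$ ranges over definable relations.

**Lemma 13.** *If $J$ is triplet-equivalent to $I(S)$, its variables carry a sorted graph $S'$ that satisfies exactly the same rules as $S$.*

*Proof.* An EP respects the objective, so sorts and links are constant on the classes of $I(S)$. Transfer them to $J$ along the classes of Lemma 12. Call a property of nodes or pairs *uniform* if it depends only on the class, in the same way in both graphs. Every class occurs in both graphs, so it suffices to show that all properties used in rules are uniform.

Let $\Sigma$ be a set of pair classes, and let $Q\notin\Sigma$. Suppose that in one of the graphs some $Q$-pair has no common $\Sigma$-neighbor. In that graph put $\mu_u=1/2$ and $\mu_{uv}=(1-\delta_{uv})/2$, where
$$\delta=\tfrac15\text{ on }\Sigma,\qquad \delta=\tfrac35\text{ on the chosen pair},\qquad \delta=\tfrac25\text{ elsewhere}.$$
Constraints (3) and (4) now read
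$$0\le\delta_{uv}\le1,\qquad \delta_{vw}\le\delta_{uv}+\delta_{uw},\qquad \delta_{uv}+\delta_{uw}+\delta_{vw}\le2,$$
and they all hold.

Average this point and copy it into either graph. The result is feasible, with $\delta=1/5$ on $\Sigma$ and $\delta>2/5$ on $Q$. Hence no $Q$-pair of either graph has a common $\Sigma$-neighbor. So having a common $\Sigma$-neighbor is uniform on pairs outside $\Sigma$.

Let $\rho\subseteq U\times T$ and $\rho'\subseteq T\times V$ be uniform, with $U,T,V$ distinct sorts. Taking $\Sigma$ to be the classes in $\rho$ or $\rho'$ shows that their composition is uniform. By induction, all definable relations are uniform. Taking only the classes in $\rho$ handles common $\rho$-neighbors within $U$.

Finally, $u$ has a $\rho$-neighbor exactly when $(u,v)$ lies in the composition of $\rho$ with the full relation $T\times V$, for any $v\in V$. By Lemma 8(a), we can test all nodes of a class with pairs from a single class. So this property is uniform too. □

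**Encoding an equation.** Let $t_1,t_2$ be terms built from $1$ and variables $a_1,\dots,a_k$ by addition and multiplication. Let $\ell$ be $k$ plus their total length. Given a solution of $t_1=t_2$ in positive integers, choose $a_0\ge1$ so that $t_1+a_0$ is prime. Let $\mathbb F$ be the field of that order. We build a sorted graph $S$ in two steps.

**Step (A).** Take sorts $A_0,\dots,A_k$ with $|A_i|=a_i$. Add a sort for each occurrence of a subterm in $t_1+a_0$ and in $t_2+a_0$:

- for $1$, a singleton;
- for $a_i$, a copy of $A_i$, linked to $A_i$ by the bijection;
- for a sum, the disjoint union of the two subterm sorts, linked to them by the injections;
- for a product, their Cartesian product, linked to them by the projections.

The two top sorts $X_1,X_2$ have size $|\mathbb F|$. Identify each with $\mathbb F$ arbitrarily.

**Step (B).** Add a sort $Y=\mathbb F$ of *columns*. For $j=1,2$, add a plane with three sorts: the points $(y,z)\in\mathbb F^2$, the lines $z=my+b$, and the flags (incident point–line pairs). Link each point to its column $y\in Y$ and to the lines through it. Link each line to its slope $m\in X_j$, and each flag to its point and its line.

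**Lemma 14.** *If $S'$ satisfies the same rules as $S$, the sizes of its sorts $A_1,\dots,A_k$ solve $t_1=t_2$.*

*Proof.* Rules express that the links between two sorts form a map, that the map is injective or surjective, and that a sort is a singleton. They express a disjoint union: every element lies in exactly one of the two images. They also express a product: every two elements of the respective factors have a common preimage, and distinct elements never agree in both projections. So in $S'$ we have $|X_j|=t_j+a_0$, evaluated at the sizes of the sorts $A_i$.

It remains to show $|X_j|=|Y|$ in $S'$. Both sizes are at least two, since neither sort is a singleton in $S$. Each plane has the following properties.

(i) Slope, column and the two projections of flags are maps. A point and a line are linked exactly when they share a flag.

(ii) Each point lies on a line of every slope, and each line meets every column.

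(iii) Distinct lines meet exactly when their slopes differ. Distinct points share a line exactly when their columns differ.

(iv) Distinct lines share at most one point.

Properties (i)–(iii) are directly expressed by rules. For (iv), let $\rho$ relate a flag to the other points on its line, and let $\rho'$ relate it to the other lines through its point. Both are definable. Given (i), property (iv) says that the composition of $\rho$ with incidence is disjoint from $\rho'$. So all four properties hold in $S'$.

By (ii) and (iii), every point lies on $|X_j|$ lines, and every line has $|Y|$ points. The points of a column correspond bijectively to the lines through a point outside it. Hence there are $|X_j||Y|$ points. Dually, there are $|X_j||Y|$ lines. Counting incidences in two ways gives $|X_j|=|Y|$. □

We now show that the lifted LP stays small, however large the solution is. The idea is classical: triangle counts in a plane do not distinguish its directions. It underlies Lyndon's relation algebras [7] and amorphic association schemes.

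**Lemma 15.** *The triplet LP of $I(S)$ has an EP with $2^{O(\ell\log\ell)}$ classes.*

*Proof.* Give $\mathbb F^3$ coordinates $(y,z_1,z_2)$, and put $Z_j=\{y=z_j=0\}$. Let $\mathcal V$ be the set of subspaces containing $Z_1$ or $Z_2$. It is closed under sums, and its members are
$$Z_1,\quad Z_2,\quad V_\infty=\{y=0\},\quad V_{j,m}=\{z_j=my\}\ \ (m\in X_j),\quad \mathbb F^3 .$$
The group $\Pi=\prod_i\operatorname{Sym}(A_i)$ acts on the sorts of Step (A), preserving their links. Let it act on $\mathcal V$ by permuting the indices $m$ and fixing the other members. This action preserves dimension and inclusion, and hence sums.

Describe each node $u$ by a tag $\tau_u$ and a coset $[u]$ of a subspace $Z(\tau_u)$:

| Node | Tag | Subspace |
|---|---|---|
| element from Step (A) | the element itself | $\mathbb F^3$ |
| column | column | $V_\infty$ |
| point of plane $j$ | (point, $j$) | $Z_j$ |
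| line of slope $m$ in plane $j$ | (line, $j,m$) | $V_{j,m}$ |
| flag of slope $m$ in plane $j$ | (flag, $j,m$) | $Z_j$ |

For each tag, every coset occurs exactly once. The group $\Pi$ acts on tags, compatibly with $Z$.

Let $\langle u,v\rangle\in\mathcal V$ be the linear span of $[u]-[v]$. Define the *color* of $(u,v)$ to be the $\Pi$-orbit of $(\tau_u,\tau_v,\langle u,v\rangle)$. We have $[u]\subseteq[v]$ exactly when $\langle u,v\rangle=Z(\tau_v)$. So the color determines equality, sorts and links. It also determines the colors of $(v,u)$ and $(u,u)$.

Each tag or subspace is described by one of $2^{O(\ell)}$ shapes, recording its kind and the choices of summands, together with $O(\ell)$ elements of the sets $A_i$. An orbit of triples is determined by the shapes and the pattern of equalities among these elements. There are thus $\kappa=2^{O(\ell\log\ell)}$ colors.

We claim that the number of nodes $w$ with prescribed colors on $(u,w)$ and $(w,v)$ depends only on the color of $(u,v)$. Fix a tag $\tau$ and subspaces $U_1,U_2\in\mathcal V$. Count the nodes $w$ with tag $\tau$ such that
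$$\langle u,w\rangle\subseteq U_1,\qquad\langle w,v\rangle\subseteq U_2.\tag{6}$$
There are none unless
$$Z(\tau_u)+Z(\tau)\subseteq U_1,\qquad Z(\tau)+Z(\tau_v)\subseteq U_2,\qquad\langle u,v\rangle\subseteq U_1+U_2 .$$
Under these conditions, their cosets fill one coset of $U_1\cap U_2$. Their number is then
$$|\mathbb F|^{\dim U_1+\dim U_2-\dim(U_1+U_2)-\dim Z(\tau)} .$$

The count is therefore a $\Pi$-invariant function of $(\tau_u,\tau_v,\langle u,v\rangle,\tau,U_1,U_2)$. By Möbius inversion on $\mathcal V\times\mathcal V$, this remains true with equalities in (6). Summing over the triples $(\tau,U_1,U_2)$ that give the prescribed colors proves the claim.

Now group the variables $\mu_u$ by the color of $(u,u)$. Group the variables $\mu_{uv}$ by the unordered pair of colors of $(u,v)$ and $(v,u)$. Group the rows by their form in (3)–(4) and by the set of color patterns of the ordered tuples that produce them. This partition respects the objective and the right-hand side.

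Row sums in each block are determined by the pattern. For column sums, the claim shows that the number of tuples with a given pattern through a given node or pair, in given positions, depends only on its color. All rows of one form arise from equally many tuples. So column sums are constant as well, and we have an EP with $O(\kappa^3)$ classes. □

*Proof of Theorem 11.* Put $h(s)=1+\max\{g(d):d\le2^{(s+1)^2}\}$. This function is computable. By the Davis–Putnam–Robinson–Matiyasevich theorem [8], there is a polynomial equation in $s,a_1,\dots,a_k$ with the following property: for positive integers $s$ and $a_1$, it is solvable in positive integers $a_2,\dots,a_k$ exactly when $a_1=h(s)$.

Write it as $t_1=t_2$ with positive coefficients, and replace $s$ by a sum of ones. Then $\ell=O(s)$. Build $S$ from any solution.

By Lemma 15, for large $s$ the triplet LP of $I(S)$ has an EP with at most $2^{s^2}$ classes. By Lemmas 13 and 14, every equivalent model has $h(s)$ variables in sort $A_1$ alone. Given a large $d$, choose $s$ with $2^{s^2}\le d<2^{(s+1)^2}$. □

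The lower bound used only the conclusion of Lemma 12. It therefore holds for every complete graph that realizes the same lifted polytope, so deleting redundant constraints does not help.

## 5 CONCLUSIONS

The factor two in lifting by reparametrization is special to the local polytope. Keeping a tightening solver's bound valid costs a factor $2^r$ for Ising models and $2^{2^{\Theta(r)}}$ with more labels. Lifted triangle constraints can always be reproduced at doubly exponential cost. Reproducing the whole lifted triplet LP has a cost with no computable bound.

These lower bounds concern graphs that serve all tied parameters by sharing out class weights. They do not cover reductions that add penalty gadgets, such as those of Průša and Werner [13].

Two cases remain open. For Ising models under the cycle relaxation itself, our results place the worst-case size in Thm. 9 only between $2^{\Omega(d)}$ and $2^{2^{O(d)}}$. We also do not know whether Thm. 11 extends to LPs over all sets of four or more variables.
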